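# Smoothing Subconvex Sets

Claude

*Autonomous unpublished manuscript*

We prove a local analogue of Whitney's smoothing theorem for closed subsets of $\mathbb R^n$ that are subconvex (super-regular) at a point, in particular for subsmooth sets. The point has a neighborhood in the set which is homeomorphic to a compact subset of some $\mathbb R^N$ satisfying the inequality of prox-regularity up to a logarithmic factor. If $n\le 3$, or if the set has dimension at most two, the logarithm can be removed. These two bounds are sharp: a three-dimensional semialgebraic subsmooth subset of $\mathbb R^4$, a cone over the Möbius band, is not homeomorphic near its vertex to a prox-regular subset of any Euclidean space.

**Keywords:** Normal cone, positive reach, prox-regularity, smoothing, subconvexity, subsmooth set, super-regularity.

**2020 Mathematics Subject Classification:** 49J52, 49J53, 52A30, 57R10.

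## 1. Introduction

Whitney [15] showed that every $C^1$ manifold is diffeomorphic to a smooth one. In nonsmooth analysis, the counterparts of $C^1$ submanifolds are the subsmooth sets of Aussel, Daniilidis and Thibault [1], the super-regular sets of Lewis, Luke and Malick [5] and the subconvex sets of Penot [10]. The counterparts of $C^{1,1}$ submanifolds are Federer's sets of positive reach [2], or prox-regular sets [11]. The last question of [10] asks for passages from subconvexity to such stronger properties. We read it as Whitney's question: can a subconvex set be made more regular by changing the way it is embedded?

Changes of variables of class $C^1$ cannot achieve this, since they preserve the order of a cusp such as $\{0\le y\le x^{3/2}\}$. We therefore allow homeomorphisms. Theorem 2.2 shows that, locally and in every finite dimension, an arbitrary modulus of subconvexity can then be replaced by $c\,r(1+|\log r|)^c$. In particular all Hölder exponents below one are reached at once. Theorems 2.3 and 2.4 show that the linear modulus, which is prox-regularity, can be reached locally for all subconvex subsets of $\mathbb R^n$ if and only if $n\le3$.

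The difficulty is that the dimension of a subconvex set may vary from point to point. Epi-Lipschitzian subsmooth sets, characterized in [1], are topologically half-spaces. Lytchak [8] describes a set of positive reach near the points where its tangent cone has the dimension of the set. Rataj and Zajíček [12], [13] describe planar and two-dimensional sets of positive reach. Lewis, Nicolae and Tian [6] study first order regularity through almost straight paths. We know of no earlier smoothing theorem for subconvex sets of varying dimension, and of no earlier topological distinction between subsmooth and prox-regular sets.

The proof fibres the set over a ball, fibres each fibre again, and embeds the successive fibres with rapidly decreasing thickness. The dimension of the balls has to vary with the fibre, and the main task is to make the different choices exactly compatible. In this respect the construction resembles the control data of Thom and Mather. The calculus of limiting normals is taken from [14].

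## 2. Subconvex sets and their smoothings

We write $\mathbb B$ for the closed unit ball, $B[x,r]$ for a closed ball, $d_F$ for the distance to $F$ and $N(F,x)$ for the limiting normal cone. Continuity of compact sets refers to the Hausdorff metric.

**Definition 2.1.** (a) ([10, Def. 2.1]) A closed set $E\subset\mathbb R^n$ is *subconvex* at $\bar x\in E$ if for every $\varepsilon>0$ there is $\delta>0$ such that
$$\langle x^*,x'-x\rangle\le\varepsilon\|x^*\|\,\|x'-x\| \tag{1}$$
for all $x,x'\in E\cap B[\bar x,\delta]$ and $x^*\in N(E,x)$.

(b) A nonempty compact set $F$ is *$\varepsilon$-convex* if (1) holds for all $x,x'\in F$ and $x^*\in N(F,x)$.

By a passage to the limit, Fréchet or proximal normals give the same notions. Thus (a) is super-regularity. It follows from each of the three properties in [10, Def. 2.1], for any subdifferential containing the Fréchet subdifferential, and in particular from subsmoothness.

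**Theorem 2.2.** *For every $n$ there is $\varepsilon_n>0$ such that every $\varepsilon_n$-convex set $X\subset\mathbb R^n$ is homeomorphic to a compact set $Y\subset\mathbb R^N$, $N=n(n+1)^2/2$, which satisfies, for some $c>0$,*
$$\langle y^*,y'-y\rangle\le c\,\|y^*\|\,r^2(1+|\log r|)^c,\qquad r:=\|y'-y\|,$$
*for all distinct $y,y'\in Y$ and all $y^*\in N(Y,y)$. If a closed set $E\subset\mathbb R^n$ is subconvex at $\bar x$, this applies to $X=E\cap B[\bar x,\delta]$ for all small $\delta>0$.*

**Theorem 2.3.** *In Theorem 2.2, suppose that $n\le3$ or that $X$ has topological dimension at most two. Then $X$ is a point or is homeomorphic to*
$$\{y\in\mathbb R^3:\ |y_1|\le1,\ |y_2|\le w_1(y_1),\ |y_3|\le w_2(y_1,y_2)\} \tag{2}$$
*for some nonnegative $C^\infty$ functions $w_1,w_2$. This set has positive reach.*

**Theorem 2.4.** *The three-dimensional compact semialgebraic set*
$$E:=\{(b,z)\in\mathbb C^2:\ |b|\le1,\ |z|\le|b|^2,\ z^2\bar b\in\mathbb R_+\}$$
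*is subsmooth at each of its points. If a subset $Y$ of a Euclidean space is prox-regular at $y_0$, no homeomorphism maps a neighborhood of $0$ in $E$ onto a neighborhood of $y_0$ in $Y$ and sends $0$ to $y_0$.*

All regularity assertions will be checked on midpoints, by the usual dyadic argument.

**Lemma 2.5.** *Let $\omega(r)$ be $r^{1/2}$, $r$ or $r(1+|\log r|)^c$. Let $Y$ be compact, with $d_Y((y+y')/2)=O(r\omega(r))$ uniformly for $y,y'\in Y$ as $r:=\|y'-y\|\to0$. Then there is $C$ such that $\langle y^*,y'-y\rangle\le C\|y^*\|r\omega(r)$ for all $y,y'\in Y$ and $y^*\in N(Y,y)$.*

**Proof.** It suffices to treat small $r$ and Fréchet normals. Let $y_0:=y'$, and let $y_{i+1}\in Y$ be nearest to $(y+y_i)/2$. The distances $r_i:=\|y_i-y\|$ satisfy $2r_{i+1}=r_i(1+O(\omega(r_i)))$, so they are comparable to $2^{-i}r$. The increments of $2^i(y_i-y)$ are therefore $O(r\omega(2^{-i}r))$. This sequence converges to a tangent vector $w$ with $\|w-(y'-y)\|=O(r\omega(r))$, and $\langle y^*,w\rangle\le0$. □

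The conclusion forces limiting, Fréchet and Clarke normals to coincide, so $Y$ is subsmooth. For $\omega(r)=r$ it means that $Y$ has positive reach [2, Thm. 4.18].

## 3. Preservation under slicing and sharpening

From now on $\varepsilon\le1/2$. The first lemma is a form of Michael's paraconvexity [9].

**Lemma 3.1.** *If $F$ is $\varepsilon$-convex and $x=\sum\lambda_ix_i$ is a convex combination of points of $F$, then $d_F(x)\le2\varepsilon\sum\lambda_i\|x_i-x\|$.*

**Proof.** Let $p\in F$ be nearest to $x$ and let $\delta:=\|x-p\|$. Then
$$\delta^2=\sum\lambda_i\langle x-p,x_i-p\rangle\le\varepsilon\delta\Big(\sum\lambda_i\|x_i-x\|+\delta\Big).\qquad\square$$

Given $\kappa\in(0,1]$, call a closed convex set $K$ *$\kappa$-transverse* to $F$ if, for every $x\in F$ and every unit vector $z^*\in\partial d_K(x)$, there is $w\in F\setminus\{x\}$ with $\langle z^*,x-w\rangle\ge\kappa\|x-w\|$. A ball of positive radius centered in $F$ is $1$-transverse. If $D:=\operatorname{diam}F>0$ and $\operatorname{co}F-K\supset\kappa D\mathbb B$, then $K$ is $\kappa$-transverse.

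**Lemma 3.2.** *Let $K$ be $\kappa$-transverse to an $\varepsilon$-convex set $F$, with $\varepsilon\le\kappa/4$. Then $F\cap K$ is nonempty and $(3\varepsilon/\kappa)$-convex, $N(F\cap K,\cdot)\subset N(F,\cdot)+N(K,\cdot)$, and $d_{F\cap K}\le(3/\kappa)d_K$ on $F$. For fixed $\kappa$, the set $F\cap K$ depends continuously on $F$ and $d_K$.*

**Proof.** Let $x^*\in N(F,x)$, and let $z^*$ be a nonnegative multiple of a unit vector of $\partial d_K(x)$. Testing with $x-w$ gives $\kappa\|z^*\|\le\|x^*+z^*\|+\varepsilon\|x^*\|$. Hence
$$\|z^*\|\le(2/\kappa)\|x^*+z^*\|,\qquad \|x^*\|\le(3/\kappa)\|x^*+z^*\|.$$
Given $x_0\in F$, minimize $d_K+(\kappa/3)\|\cdot-x_0\|$ over $F$. At a minimizer outside $K$, the optimality condition would contradict the first inequality. This proves nonemptiness and the error bound, and the error bound gives continuity. The remaining assertions follow from the intersection rule [14, Thm. 6.42] and the second inequality. □

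For a ball, the estimate of normals only involves points of $F\cap K$. Hence, if $E$ is subconvex at $\bar x$, then $E\cap B[\bar x,\delta]$ is $\varepsilon$-convex with $\varepsilon\to0$ as $\delta\to0$. This justifies the last sentence of Theorem 2.2.

Maximizers of a linear form do not depend continuously on the set, but the following substitutes do.

**Proposition 3.3.** *For every $\eta>0$ there are $\varepsilon>0$ and a continuous map assigning to each $\varepsilon$-convex $F\subset\mathbb R^n$ and each unit vector $v$ a point $p\in F$ with $\langle v,x-p\rangle\le\eta\|x-p\|$ for all $x\in F$.*

**Proof.** We shall take $A\ge1$ large and then $\varepsilon$ small. Let $q$ maximize $\langle v,\cdot\rangle$ on $F$, and set
$$\delta(x):=\langle v,q-x\rangle,\qquad \Delta:=\max_{x,y\in F}\big(\|x-y\|-A\delta(x)-A\delta(y)\big)\ge0 .$$
If $\Delta=0$, then $q$ is unique and we set $\Theta F:=\{q\}$.

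Suppose $\Delta>0$, and consider the cap $H:=F\cap\{\delta\le\Delta/A\}$. Since $\|x-q\|\le\Delta+A\delta(x)$ on $F$, the half-space is $1/(2A)$-transverse. Thus $H$ is $\varepsilon'$-convex with $\varepsilon':=6A\varepsilon$.

We claim that $D:=\operatorname{diam}H\ge\Delta/4$. Let $x,y$ realize $\Delta$ and let $m:=\delta(x)+\delta(y)$. If $m\le\Delta/A$, then $x,y\in H$ and we are done. Otherwise apply to $x,y$ the homothety with center $q$ and ratio $\Delta/(2Am)$. The images are at least $\Delta/2$ apart, satisfy $\delta\le\Delta/(2A)$, and lie within $4\varepsilon\Delta$ of $F$ by Lemma 3.1. The claim follows.

We recall from [3, Thm. 4.1] that a convex body $Q\subset\mathbb R^n$ with centroid $o$ and covariance matrix $T^2$, $T\ge0$, satisfies
$$o+T\mathbb B\subset Q\subset o+(n+1)T\mathbb B. \tag{3}$$
Apply this to $Q:=\operatorname{co}H+\kappa D\mathbb B$, where $\kappa:=1/(4n+4)$, and put
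$$K:=o+(\|T\|I-T)\mathbb B,\qquad \Theta F:=H\cap K .$$
We have $Q-K\supset\|T\|\mathbb B\supset2\kappa D\mathbb B$, hence $\operatorname{co}H-K\supset\kappa D\mathbb B$. So $\Theta F$ is $(3\varepsilon'/\kappa)$-convex. Moreover $K$ lies in a hyperplane which cannot contain $H$, so $\Theta$ lowers the dimension of the affine hull.

The map $\Theta$ is continuous, by Lemma 3.2 where $\Delta>0$ and by the uniqueness of $q$ where $\Delta=0$. Hence $\Theta^nF=\{p\}$ defines a continuous map $p$.

Suppose that $\Delta>0$ and that some $v'\in N(\Theta F,p)$ satisfies $\|v-v'\|\le\zeta\le1$. Write $v'=x^*+z^*$ with $x^*\in N(H,p)$ and $z^*\in N(K,p)$. For some $w\in H$,
$$\kappa D\|z^*\|\le\langle z^*,p-w\rangle\le\Delta/A+\zeta D+\varepsilon'(2+\|z^*\|)D .$$
Thus $\|z^*\|\le(2/\kappa)(4/A+\zeta+2\varepsilon')$. Also $x^*+\lambda v\in N(F,p)$ for some $\lambda\ge0$. Dividing by $1+\lambda$, we see that $v$ is within $\zeta+\|z^*\|$ of $N(F,p)$. If $\Delta=0$, then $v\in N(F,p)$.

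Apply this $n$ times, starting from $\Theta^nF$. The distance from $v$ to $N(F,p)$ is as small as we wish when $A$ is large and $\varepsilon$ is small. Now use (1). □

Next we turn $p$ into a sharp tip.

**Proposition 3.4.** *For every $\theta\in(0,1]$ there is $C\ge4$ such that the following holds for small $\varepsilon$. Let $S\subset\mathbb R^n$ be $\varepsilon$-convex with diameter $D>0$, let $v$ be a unit vector and let $s:=\langle v,\cdot\rangle$. Assume $d_S(0)\le\varepsilon D$ and $\max_Ss\ge\theta D$. For $\sigma\in[0,1]$ there are a $2\varepsilon$-convex set $S^\sharp\subset2D\mathbb B$, a homeomorphism $G:S^\sharp\to S$ and a point $p\in S^\sharp$ with $s(p)\ge\theta D/2$, such that:*

(a) *$G$ multiplies each point by a positive scalar, and this scalar is $1$ if $\sigma=0$. The sets $S$ and $S^\sharp$ agree in $\{s\le\theta D/4\}$, where $G$ is the identity.*

(b) *If $\sigma=1$, then $\|y-p\|\le C(s(p)-s(y))$ for all $y\in S^\sharp$.*

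(c) *The point $p$ and the graph of $G$ are continuous functions of $(S,v,\sigma)$.*

**Proof.** Normalize $D=1$. Let $L:=16/\theta$ and $\gamma:=1/(100(1+L))$. Take $p$ from Proposition 3.3 with $\eta:=\gamma\theta/32$, so that $s(p)\ge\theta/2$. On $2\mathbb B$ set
$$g(y):=\sigma\gamma\big(\|y-p\|-L(s(p)-s(y))\big)_+,\qquad G(y):=\frac{y}{1-g(y)} .$$
The function $g$ is convex and $1/100$-Lipschitzian. It vanishes at $p$ and on $\{s\le\theta/4\}$. Thus $G-I$ is $1/10$-Lipschitzian, and $G$ moves points outward along rays. With $S^\sharp:=G^{-1}(S)$ we obtain (a) and (c).

Let $y,y'\in S^\sharp$ have images $x,x'$. By the chain rule [14, Cor. 10.50], a normal to $S^\sharp$ at $y$ has the form $x^*+a\xi$, with $x^*\in N(S,x)$, $a:=\langle x^*,x\rangle$ and $\xi\in\partial g(y)$. The qualification condition holds because $\|a\xi\|\le\|x^*\|/50$. Since $d_S(0)\le\varepsilon$, we have $a\ge-2\varepsilon\|x^*\|$. The identity
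$$\langle x^*+a\xi,y'-y\rangle=(1-g(y'))\langle x^*,x'-x\rangle-a\big[g(y')-g(y)-\langle\xi,y'-y\rangle\big],$$
in which the bracket lies between $0$ and $\|y'-y\|/50$, shows that $S^\sharp$ is $2\varepsilon$-convex.

Let $\sigma=1$ and $r:=\|y-p\|$. If $s(p)-s(y)<r/(2L)$, then $s(y)\ge\theta/4$ and $g(y)\ge\gamma r/2$. Hence
$$s(y)+\gamma\theta r/8\le s(G(y))\le s(p)+2\eta r.$$
In either case (b) holds with $C:=16/(\gamma\theta)$. □

## 4. Compatible fibrations

**Definition 4.1.** Let $W\subset\mathbb R^n$ be a subspace of codimension $d$, and let $F\subset W$ be a compact set of diameter $D>0$. A positive semidefinite operator $M$ on $W$ is a *mark* of $F$, with constants $\theta,C$, if $F$ is $C\varepsilon$-convex, $\|M\|\le C$, and every point of the ellipsoid $\theta D\,M(\mathbb B\cap W)$ is within $C\varepsilon D$ of $F$. We call $d$ the *depth*.

Number the eigenvalues of $M$ as $\mu_{d+1}\ge\dots\ge\mu_n$, and put $\mu_{n+1}:=0$. The *gaps* are $t_e:=\mu_e-\mu_{e+1}$, for $d<e\le n$. If $t_e>0$, let $V_e$ be the spectral subspace of $\mu_{d+1},\dots,\mu_e$, and let $Z_e:=W\ominus V_e$ be its orthogonal complement in $W$. The restriction $M|Z_e$ has the same gaps $t_l$, $l>e$.

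Each set attached below to an index $e$ comes from a set attached to a smaller index by a bounded number of operations. The constants are therefore fixed by induction on $e$, and depend only on $n$ and $e$. In particular, Proposition 3.4 is always invoked with the same $\theta$ for a given $e$. The number $\varepsilon=\varepsilon_n$ is chosen last.

**Proposition 4.2.** *Let $M$ be a mark of $F$, and let $t_e\ge1$. For $u\in\mathbb B\cap V_e$ there are a $C\varepsilon$-convex set $F_u\subset Z_e$ and a continuous injection $\iota_u:F_u\to F$ with the following properties.*

(a) *The sets $\iota_u(F_u)$ partition $F$, so they are the fibres of a map $\tau_e:F\to\mathbb B\cap V_e$. If $\|u\|=1$, then $F_u$ is a point.*

(b) *The graph of $\iota_u$ depends continuously on $(W,F,M,u)$.*

(c) *Suppose also $t_l\ge1$ for some $l>e$. Then $\tau_e$ is the projection of $\tau_l$ onto $V_e$. If $\|u\|<1$, then $M|Z_e$ is a mark of $F_u$, and for $u'\in\mathbb B\cap V_l\cap Z_e$ and $\rho:=(1-\|u\|^2)^{1/2}$,*
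$$F_{u+\rho u'}=(F_u)_{u'},\qquad \iota_{u+\rho u'}=\iota_u\circ\iota_{u'} .$$

**Proof.** *Step 1: addresses.* Fix continuous functions $\sigma,\alpha:\mathbb R_+\to[0,1]$ such that $\sigma=0$ on $[0,1/3]$, $\sigma=1$ on $[2/3,\infty)$, $\alpha=0$ on $[0,2/3]$ and $\alpha=1$ on $[1,\infty)$. Choose indices $e_1<\dots<e_j=e$ whose gaps exceed $1/4$, including all indices up to $e$ whose gaps exceed $1/3$. Write $Z^0:=W$, $Z^i:=Z_{e_i}$, $\sigma_i:=\sigma(t_{e_i})$, $\alpha_i:=\alpha(t_{e_i})$ and $v_0:=0$.

An *address* is a sequence of steps $(v_i,a_i)$, $i\ge1$, such that:

- $0\le a_i\le\alpha_i$;
- $v_i$ is a unit vector in $\mathbb R_+v_{i-1}+(Z^{i-1}\ominus Z^i)$;
- $v_i\perp v_{i-1}$ if $i>1$ and $a_{i-1}<\alpha_{i-1}$.

It ends at $i=j$, or at the first $i$ with $a_i=1$.

An address determines a point $u$ as follows. Let $o_0:=0$, let $q_i$ be the point where the ray $o_{i-1}+\mathbb R_+v_i$ meets the unit sphere, and let $o_i:=o_{i-1}+a_i(q_i-o_{i-1})$. Then $u$ is the last $o_i$. Note that $\|u\|=1$ exactly when the last $a_i$ equals $1$.

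An address also determines a fibre. Let $F^0:=F$ and
$$S_i:=F^{i-1}\cap(\mathbb Rv_i+Z^i).$$
Apply Proposition 3.4 to $(S_i,v_i,\sigma_i)$, obtaining $S_i^\sharp,G_i,p_i$ and a constant $C$. With $D_i:=\operatorname{diam}S_i$, put
$$F^i:=\big(S_i^\sharp\cap B[p_i,2C(1-a_i)D_i]\big)-a_ip_i .$$
If $a_i=0$, then $F^i=S_i^\sharp$. In all cases the ball contains every point of $S_i^\sharp$ whose height $\langle v_i,\cdot\rangle$ is at least that of $a_ip_i$, by Proposition 3.4(b). At the last step set $F_u:=F^i\cap Z^i$, which is $\{0\}$ if $a_i=1$. Let $\iota_u$ be the composite of the injections $F^i\to F^{i-1}$, $x\mapsto G_i(x+a_ip_i)$.

*Step 2: estimates.* Let $M_0:=M$. For $i\ge1$, let $M_i$ be the identity on $\mathbb Rv_i$ and $M$ on $Z^i$. We check by induction that $M_i$ marks $S_i$, and also $F^i$ if $a_i<1$.

We have $M_{i-1}\ge1/4$ on the orthogonal complement of $Z^i$ in $\mathbb Rv_{i-1}+Z^{i-1}$. Hence the slice defining $S_i$ is uniformly transverse within the latter space, and the ellipsoid of $M_{i-1}$ contains a quarter of that of $M_i$. The error bound of Lemma 3.2 shows that $M_i$ marks $S_i$. So Proposition 3.4 applies.

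Sharpening changes nothing near the origin, so $M_i$ marks $S_i^\sharp$. The set $F^i$ has diameter $O((1-a_i)D_i)$. By Lemma 3.1, every point of $(1-a_i)S_i^\sharp$ is within $O(\varepsilon(1-a_i)D_i)$ of it. Together with Lemma 3.2, this shows that $M_i$ marks $F^i$.

The last slice is transverse in the same way, so $F_u$ is nonempty and $C\varepsilon$-convex. If $\|u\|<1$ and $\|M|Z_e\|\ge1$, its diameter is comparable to that of $F^j$, and $M|Z_e$ marks it.

*Step 3: the partition.* Working backward, call step $i$ *idle* if $a_i=0$ and one of the following holds: $i=j$, or $v_{i+1}\perp v_i$, or step $i+1$ is idle. Call two addresses equivalent if they have the same idle steps and differ only in the vectors at those steps.

A step with $a_i=0$ leaves $F^{i-1}\cap Z^i$ pointwise unchanged, and $o_i=o_{i-1}$. After a maximal run of idle steps ending at $i$, only the part in $Z^i$ is used. Hence equivalent addresses give the same $u$, $F_u$ and $\iota_u$.

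Let $x$ belong to the fibre of an address, and let $x_i\in F^i$ be its successive preimages, with $x_0=x$. Backward induction shows three things: $x_{i-1}$ and $x_i$ lie in $\mathbb R_+v_i+Z^i$; one has $x_i\in Z^i$ if $a_i<\alpha_i$; and step $i$ is idle exactly when $x_{i-1}\in Z^i$. So at a step which is not idle, $v_i$ is the direction of the component of $x_{i-1}$ orthogonal to $Z^i$, and
$$a_i=\min\Big(\alpha_i,\frac{\langle v_i,G_i^{-1}x_{i-1}\rangle}{\langle v_i,p_i\rangle}\Big),\qquad x_i=G_i^{-1}x_{i-1}-a_ip_i .$$
Thus $x$ determines its address up to equivalence. Conversely, these formulas produce an address for every $x\in F$, if one takes any unit vector $v_i\in Z^{i-1}\ominus Z^i$ whenever $x_{i-1}\in Z^i$.

The same argument, with $G_i$ the identity and $p_i:=q_i-o_{i-1}$, shows that every $u\in\mathbb B\cap V_e$ has exactly one address up to equivalence. This proves (a).

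*Step 4: continuity.* A step with gap at most $1/3$ has $\sigma_i=\alpha_i=0$. It merely intersects with a subspace containing the next one, and deleting it gives an address with the same outcome. So the construction does not depend on the list of indices, and one list serves for all marks near a given one.

Take a convergent sequence of data and pass to a subsequence whose addresses converge. The conditions on addresses are closed. By Lemma 3.2 and Proposition 3.4(c), all sets and maps converge as long as the limits of the $a_i$ are less than $1$.

If $a_i\to1$, then $F^i$ and all later sets shrink to $\{0\}$. The projection of $u$ onto $V_{e_i}$ lies in $[o_i,q_i]$, so $u-q_i\to0$. The limit is therefore the outcome of the limit address stopped at $i$. This proves (b).

*Step 5: composition.* The list for $l$ contains $e$. If $\|u\|<1$, the step with index $e$ has $a<\alpha=1$, so the next vector lies in $Z_e$. The remaining steps only involve $F_u$ and the ball $u+\rho(\mathbb B\cap Z_e)$. They are exactly the construction for $(F_u,M|Z_e)$. If $\|u\|=1$, the address has already ended. This proves (c). □

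## 5. The smoothing

Let $X$ be $\varepsilon$-convex and not a point. We construct, by induction on $d\le n$, a smooth $d$-manifold $\mathcal C_d$, possibly empty, whose points are disjoint compact subsets of $X$. They are called *cells* of depth $d$, and $\mathcal C_0:=\{X\}$.

Each cell $\beta$ is identified with a $C\varepsilon$-convex set $F_\beta$ in a subspace $W_\beta$ of codimension $d$. The graph of the identification is continuous in $\beta$, and $W_\beta$ is smooth in $\beta$. On the open set $U_d$ of cells which are not points, $F_\beta$ has a mark $M_\beta$, smooth in $\beta$, such that the open sets
$$U_{d,e}:=\{\beta\in U_d:\ t_e>n-d\},\qquad d<e\le n,$$
cover $U_d$.

Proposition 4.2 defines a continuous map $\tau_{d,e}$ on the union of the cells in $U_{d,e}$. The cells of depth $e$ are the fibres indexed by $(\beta,u)$, where $d<e$, $\beta\in U_{d,e}$ and $\|u\|<1$. Such a cell is a *child* of $\beta$, and it inherits the operator $M':=M_\beta|Z_e$. The marks will obey one rule.

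(R) If the operator inherited at depth $e$ has a gap at least $n-e+1$, it is kept as the mark, and the identification is kept too.

**Lemma 5.1.** *A point $x$ lies in at most one cell of each depth. Each of these cells, other than $X$, is a child of the preceding one, and all its parents give it the same identification and the same operator $M'$.*

**Proof.** We argue by induction on $e$. Suppose a cell of depth $e$ containing $x$ is a child of $\beta\in U_{d,e}$, and the next cell $\beta'\ni x$ after $\beta$ has depth $d'<e$. By induction $\beta'$ is a child of $\beta$. It inherits the gap $t_e>n-d\ge n-d'+1$, so (R) applies and $\beta'\in U_{d',e}$. By Proposition 4.2(c), $\beta$ and $\beta'$ have the same child of depth $e$ through $x$, with the same data. Repeating this, we reach the last cell of depth less than $e$. □

The open ball bundles over the sets $U_{d,e}$ thus cover $\mathcal C_e$. Their transition maps are locally composites of the local diffeomorphisms $(\beta,u+\rho u')\mapsto((\beta,u),u')$. This makes $\mathcal C_e$ a second countable smooth manifold on which $M'$ is smooth. It is Hausdorff because the cells vary continuously. The union $X_e$ of its cells is open in $X$, and the natural map $\pi_e:X_e\to\mathcal C_e$ is continuous.

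To complete the induction we choose the marks, taking $M':=0$ for $e=0$. Write $D:=\operatorname{diam}F_\beta$. Apply (3) in the affine hull of $F_\beta$ and use a partition of unity on $U_e$. We get smooth families $o\in W_\beta$ and $J\ge0$ on $W_\beta$, with $\operatorname{tr}J=1$, such that $o+DJ(\mathbb B\cap W_\beta)/(2n+2)$ lies within $\varepsilon D$ of $\operatorname{co}F_\beta$.

Let $A\subset U_e$ be the closed set where (R) applies. Let $O\supset A$ be the open set where $M'$ has a gap larger than $n-e$; there $M'$ is a mark. Choose a smooth $\chi:U_e\to[0,1]$ equal to $0$ near $A$ and to $1$ off $O$. Choose a smooth $\Lambda:U_e\to[1,n^2(n+1)]$ equal to $1$ on $A$ and to $n^2(n+1)$ on the support of $\chi$. Translate $F_\beta$ by $-\chi o$ and set
$$M_\beta:=\Lambda\big((1-\chi)M'+\chi J\big).$$
By convexity and Lemma 3.1 this is a mark, and it obeys (R). It has a gap larger than $n-e$. Indeed, where $\chi=0$ we are in $O$, and where $\chi>0$ its trace is at least $n^2(n+1)$.

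We record how two depths $d\le d'$ are related. Consider the open set of those $\beta\in\mathcal C_{d'}$ which lie in a cell $\pi_d(\beta)\in U_{d,e}$. On these cells, repeated use of Proposition 4.2(c) gives
$$\tau_{d,e}=w(\beta)\ \ \text{if } e\le d',\qquad \tau_{d,e}=w(\beta)+\rho(\beta)\,\tau_{d',e}\ \ \text{if } e>d', \tag{4}$$
where $\pi_d$, $w$ and $\rho>0$ are smooth. In the second case $\beta\in U_{d',e}$, and $V_e(\beta)$ is smooth. To obtain the first case, apply the second to the last cell of depth less than $e$ containing $\beta$; its map $\tau_e$ is a projection of the map defining the next cell.

**Proof of Theorem 2.2.** *The coordinates.* Give each $\mathcal C_d$ a complete Riemannian metric. Exhaust each $U_{d,e}$ by compact sets $K^j_{d,e}$, $j\ge1$, each in the interior of the next. Since cells vary continuously, the set of $\beta\in K^j_{d',l}$ with $\pi_d(\beta)\in K^j_{d,e}$ is compact. So there are constants $c_j\ge1$, valid for all indices, with the following property. On the ball of radius $1/c_j$ around such a $\beta$, formula (4) holds, and $1/\rho$ and the first two derivatives of $\pi_d,w,\rho,V_e$ are bounded by $c_j$ whenever they occur.

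We shall choose smooth functions $\psi_{d,e}:U_{d,e}\to(0,1]$. We regard them as functions on $X$ through $\pi_d$, and set
$$\varphi_{d,e}:=\exp(-1/\psi_{d,e})\,(1,\tau_{d,e})\in\mathbb R^{n+1},\qquad \Phi_l:=(\varphi_{d,e})_{d<e\le l}.$$
Both $\psi_{d,e}$ and $\varphi_{d,e}$ are extended by zero.

The choice is made by induction on $d$. Once $\Phi_d$ is defined, there is a positive continuous function $\kappa$ on $\mathcal C_d$ such that, for $x\in X_d$, $y\in X$ and $\delta:=\|\Phi_d(x)-\Phi_d(y)\|$,
$$\delta\le\kappa(\pi_dx)\ \Longrightarrow\ y\in X_d\ \text{ and }\ \operatorname{dist}(\pi_dx,\pi_dy)\le\delta/\kappa(\pi_dx). \tag{5}$$
This is a local assertion on $\mathcal C_d$, trivial for $d=0$. It follows from (5) for a parent of depth $k<d$, because $\tau_{k,d}$ is a quotient of components of $\varphi_{k,d}$ whose denominator is locally bounded away from zero.

Now take a locally finite partition of unity on $U_{d,e}$ with compact supports. By (5), each of its members is Lipschitzian on $X$ with respect to $\Phi_d$. Summing the members with small enough positive coefficients, we get $\psi=\psi_{d,e}$ such that:

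- the gradient and Hessian of $\psi$ have norm at most $1$;
- $\psi\le\kappa$, and $\psi\le1/c_{j+1}$ outside $K^j_{d,e}$ for every $j$;
- $|\psi(x)-\psi(y)|\le\|\Phi_d(x)-\Phi_d(y)\|$ for all $x,y\in X$.

The map $\Phi:=\Phi_n$ is continuous. Suppose $x\ne y$, and consider the deepest cell containing both. It lies in some $U_{d,e}$. If $\tau_{d,e}(x)=\tau_{d,e}(y)$, their common fibre would be a point or a deeper cell. Hence $\Phi$ is injective, and $X$ is homeomorphic to $Y:=\Phi(X)$.

*The midpoint.* Let $r:=\|\Phi(x)-\Phi(y)\|>0$ be small and let $L:=\log(1/r)$. Below, $h$ stands for a quantity of the form $CrL^C$, with $C$ independent of $x,y$ and allowed to change.

Call $(d,e)$ *visible* if $\psi_{d,e}(x)\ge1/(3L)$. Some pair $(0,e)$ is visible. Let $j$ be least such that $\pi_d(x)\in K^j_{d,e}$ for all visible pairs. Then $c_j\le3L$, by the choice of $\psi$ if $j>1$, and because $r$ is small if $j=1$.

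Let $d'$ be the largest first index and $e'$ the largest second index of visible pairs. By (5), there is a geodesic $\beta:[0,1]\to\mathcal C_{d'}$ of length at most $3Lr$ from $\pi_{d'}(x)$ to $\pi_{d'}(y)$. It stays in the ball of radius $1/c_j$ around $\beta(0)$. So (4) holds along it for every visible pair, and $\beta(t)\in U_{d',e'}$.

The subspaces $V_e(\beta(t))$, for the visible pairs with $e>d'$, are nested. Let $Q_k(t)$ be the orthogonal projections onto their successive differences and onto the complement of the largest one. The equation $R'=(\sum Q_k'Q_k)R$, $R(0)=I$, gives orthogonal maps $R(t)$ which carry the subspaces at time $0$ onto those at time $t$. They satisfy $\|R'\|\le h$ and $\|R''\|\le h^2$. Put
$$\xi(t):=(1-t)\,\tau_{d',e'}(x)+t\,R(1)^{-1}\tau_{d',e'}(y)\in\mathbb B\cap V_{e'}(\beta(0)).$$
Choose $z$ in the cell $\beta(1/2)$ with $\tau_{d',e'}(z)=R(1/2)\xi(1/2)$.

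For a visible pair, the values of $\varphi_{d,e}$ at $x,z,y$ are, by (4), the values at $0,1/2,1$ of
$$f(t):=\lambda(t)\big(1,\ w(t)+\rho(t)R(t)P\xi(t)\big),\qquad \lambda:=\exp(-1/\psi_{d,e}).$$
Here $P$ is the projection onto $V_e(\beta(0))$ if $e>d'$; otherwise $P:=0$ and $\rho:=1$. Along the geodesic $\psi_{d,e}\ge1/(4L)$, so $|\lambda'|\le h\lambda$ and $|\lambda''|\le h^2\lambda$. The first derivatives of $w,\rho$ are bounded by $h$, their second derivatives by $h^2$, and $1/(3L)\le\rho\le1$. From $\|f(1)-f(0)\|\le r$ we deduce $\lambda\|P\xi'\|\le h$. Therefore
$$\|f''\|\le h^2+h\lambda\|P\xi'\|\le2h^2 .$$
So $\varphi_{d,e}(z)$ is within $h^2$ of the average of $\varphi_{d,e}(x)$ and $\varphi_{d,e}(y)$.

The same estimate follows for the other pairs by induction on $e$. Indeed, if it holds for all components of $\Phi_d$, then $\|\Phi_d(z)-\Phi_d(x)\|\le r$. If $(d,e)$ is not visible, then $\psi_{d,e}\le1/(2L)$ at $x$, $y$ and $z$. So $\|\varphi_{d,e}\|\le2r^2$ at these three points.

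Thus $\Phi(z)$ is within $Cr^2L^C$ of $(\Phi(x)+\Phi(y))/2$, and Lemma 2.5 concludes the proof. □

## 6. Prox-regular models

**Proof of Theorem 2.3.** We may assume that $n\ge3$ and that $X$ is not a point. In the first stages of Section 5 we use marks of the form $(n+1)\,v\otimes v$, where $v$ is a smooth unit vector field. The inherited operators then vanish, so (R) is vacuous.

At depth $0$, take for the origin and for $v_1$ the midpoint and the direction of a diameter of $X$. Then $\mathcal C_1=(-1,1)$.

Cover each component of $U_1$ by a locally finite chain of small intervals, with only consecutive ones overlapping. Choose a diameter of one set $F_\beta$ over each interval. Orient these segments successively so that consecutive directions have nonnegative inner product, and interpolate their endpoints by a partition of unity. The resulting segment has length at least $D/2$ and lies within $\varepsilon D$ of $\operatorname{co}F_\beta$. Its midpoint and its direction $v_2$ provide a mark, and $\mathcal C_2=U_1\times(-1,1)$.

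If $n=3$, the sets $F_\beta$, $\beta\in U_2$, lie in the lines spanned by $v_3:=v_1\times v_2$. We center them and mark them by $v_3$.

If $\dim X\le2$, then $U_2$ is empty. Otherwise, continue the construction of Section 5. The greatest depth $e$ which occurs is at least $3$ and its cells are points, so $X$ contains a copy of $\mathcal C_e$, a contradiction.

Choose a smooth $w_1\ge0$ on $\mathbb R$ which is positive exactly on $U_1$. Put
$$y_1:=\langle v_1,\tau_{0,1}\rangle,\qquad y_2:=w_1(y_1)\langle v_2,\tau_{1,2}\rangle .$$
These functions identify $\mathcal C_2$ with the open set $\{|y_2|<w_1(y_1)\}$. Choose a smooth $w_2\ge0$ on $\mathbb R^2$ which is positive exactly on the image of $U_2$, and put $y_3:=w_2(y_1,y_2)\langle v_3,\tau_{2,3}\rangle$. Extended by zero, these functions define a continuous bijection from $X$ onto the set (2).

Finally, suppose a compact set $Y'$ satisfies the hypothesis of Lemma 2.5 with $\omega(r)=r$, and let $w\ge0$ be smooth. If $b''\in Y'$ is nearest to the midpoint of $b,b'\in Y'$, then
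$$\tfrac12(w(b)+w(b'))\le w(b'')+O(\|b-b'\|^2).$$
So $\{(b,t):b\in Y',\ |t|\le w(b)\}$ satisfies the same hypothesis. Applying this twice shows that (2) has positive reach. □

**Proof of Theorem 2.4.** The points of $E$ are the pairs $(b,uA(b))$ with $|b|\le1$ and $u\in[-1,1]$, where $A(b):=|b|^{3/2}b^{1/2}$ is defined up to sign. Hence $E$ is a cone over the Möbius band.

Take two points $(b,uA(b))$ and $(b',u'A(b'))$ at distance $r$. If $|b|\le4r$, their midpoint is within $O(r^2)$ of $((b+b')/2,0)\in E$. Otherwise use one branch of $A$ and interpolate $(b,u)$ linearly. The midpoint error is $O(r^2+r|b|\,|u'-u|)$. Since $|b|^2|u'-u|=O(r)$ and $|u'-u|\le2$, it is $O(r^{3/2})$. By Lemma 2.5, $E$ is subsmooth.

Suppose that a homeomorphism as in the statement exists. Let $\Omega\subset Y$ be the image of $E\cap\{0<|b|<\delta\}$, for small $\delta$. It is a topological $3$-manifold with boundary, and a generator of $H_1(\Omega)=\mathbb Z$ reverses orientation. Let $\Omega^\circ$ be its manifold interior.

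We use the following facts, valid near $y_0$ ([2, Thms. 4.8 and 4.18], [11]). The projection $P$ onto $Y$ is single-valued, and its Lipschitz rate tends to $1$ as the distance to $Y$ tends to $0$. The tangent cones $T_y$ are convex, coincide with the Clarke tangent cones, and are lower semicontinuous in $y$. Finally,
$$\operatorname{dist}(y'-y,T_y)\le C\|y'-y\|^2\qquad(y,y'\in Y). \tag{6}$$

*Step 1: a short generator.* As in [4], we compare $Y$ with its tangent cones. Consider the germs $v\mapsto P(y+v)$ and $y'\mapsto\operatorname{proj}_{T_y}(y'-y)$. Their composites differ from the identity by $o(\|v\|)$ and $o(\|y'-y\|)$. Linear homotopies, followed by $P$ in the second case, show that
$$H_*(Y,Y\setminus\{y\})\cong H_*(T_y,T_y\setminus\{0\}).$$
The right side is $\mathbb Z$ in degree $k$ if $T_y$ is a $k$-dimensional subspace. Otherwise it vanishes, because $T_y\setminus\{0\}$ is then star-shaped.

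Consequently, for $y\in\Omega$, the cone $T_y$ is a subspace exactly when $y\in\Omega^\circ$, and then it has dimension $3$. Moreover $T_{y_0}$ is a plane. The images of small circles in this plane are arbitrarily short Lipschitz loops generating $H_1(\Omega)$.

*Step 2: pushing the loop into $\Omega^\circ$.* The sets
$$\Omega_k:=\Omega^\circ\cup\{y\in\Omega:\dim T_y>k\}$$
are open. They decrease from $\Omega_{-1}=\Omega$ to $\Omega^\circ$ in finitely many steps.

Let $y\in\Omega$ with $\dim T_y=k$. Choose an orthonormal basis $e_1,\dots,e_k$ of the span of $T_y$, and $v\in T_y$ such that all $v\pm e_i$ lie in $T_y$. Let $y'\in Y$ tend to $y$, let $s\downarrow0$, and put $y'':=P(y'+sv)$. Since these vectors are Clarke tangents, $Y$ contains points $y''\pm se_i+o(s)$. By (6), the cone $T_{y''}$ contains vectors $\pm e_i+o(1)$, so it projects onto the span of $T_y$. It is therefore a subspace or has dimension greater than $k$. Thus $y''\in\Omega_k$ for all $y'$ near $y$ and all small $s>0$.

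Let $\gamma$ be a Lipschitz loop in $\Omega_{k-1}$. Cover the compact set of parameters where $\gamma\notin\Omega_k$ by finitely many closed arcs, each mapped into one of the neighborhoods just found. For each arc in turn, replace $\gamma$ by $P(\gamma+s\chi v)$, where $\chi$ is a smooth cutoff equal to $1$ on the arc. For $s$ small this keeps the open conditions already obtained, preserves the homotopy class, and increases the length arbitrarily little. The result lies in $\Omega_k$. Hence $\Omega^\circ$ contains arbitrarily short loops which reverse orientation.

*Step 3: short loops preserve orientation.* This is the bounded curvature of manifolds of positive reach ([2, Rem. 4.20], [7]); we recall the argument. On $\Omega^\circ$ the subspace $T_y$ is continuous in $y$. By (6) and invariance of domain, $\Omega^\circ$ is, near each of its points $y$, a $C^1$ graph over $T_y$.

Let $y'\in\Omega^\circ$ be at small distance $s$ from $y$, and let $v\in T_y$ be a unit vector. The graph contains a point $y''=y+sv+O(s^2)$. Applying (6) at $y'$ to both $y$ and $y''$ gives $\operatorname{dist}(v,T_{y'})=O(s)$. The constants depend only on $C$.

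So the variation of $T_y$ along a loop in $\Omega^\circ$ is at most a fixed multiple of its length. Along a short loop all the tangent spaces project isomorphically onto one of them, and orientation is preserved. This contradicts Step 2. □

## 7. Conclusion

In finite dimensions, subconvex sets have the same local topological types as sets which are prox-regular up to a logarithm. The class of these types does not change as the Hölder exponent of the modulus increases through $(0,1)$, and it becomes strictly smaller at exponent one.

Our results are local, and the homeomorphisms are not claimed to extend to the ambient space. We leave three questions open.

(1) Is every compact subsmooth subset of $\mathbb R^n$ globally homeomorphic to a set as in Theorem 2.2, perhaps by a homeomorphism of $\mathbb R^n$?

(2) Can the logarithmic factor be replaced by any function tending to infinity as $r\to0$?

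(3) Which invariants decide, in general, whether a subconvex set has a prox-regular model?
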